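\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\mathrm{tag}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Sample Complexity of Decision Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor of an $m$-dimensional outcome is decision calibrated if it is unbiased conditional on the action chosen by any agent with $A$ actions who best responds to it. Tang, Wu, Wu and Zhang asked whether this can be achieved with a number of samples independent of $m$. They gave such an algorithm for agents who respond smoothly. For exact best responses, they proved a lower bound for auditing only.

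We settle the question for exact best responses. If the learner must preserve the squared loss of a given predictor, the answer is no: error $\eps$ takes $\widetilde\Theta(Am/\eps^2)$ samples. If it must instead be decision calibrated on each of a family of groups, the answer is yes: the sample complexity is $\widetilde\Theta(\min\{Am/\eps^2,\,A^2/\eps^4\})$, and polylogarithmically many groups already force this rate. If the predictions must also lie in the convex hull of the possible outcomes, the dimension-free sample complexity for two actions rises to $\exp(\widetilde\Theta(\eps^{-2}))$. The lower bounds build on the method of Collina, Lu, Noarov and Roth for preventing a calibrated predictor from coarsening.
\end{abstract}

\section{Introduction}

\paragraph{Decision calibration.}
Let the outcome $Y$ lie in the Euclidean unit ball of $\R^m$, and consider an agent with $A$ actions whose loss for each action is affine in $Y$. Given a prediction $V$, the agent takes the action $\delta(V)$ of smallest predicted loss. \emph{Decision calibration}, due to Zhao et al.~\cite{ZKSME}, asks that
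\[
\sum_{a=1}^A\bigl\|\E[\ind{\delta(V)=a}(V-Y)]\bigr\|\le\eps
\]
for every such agent. Agents can then trust their predicted losses, and they have low swap regret. Nonlinear losses are handled by replacing the outcome with a feature vector \cite{LRS,TWWZ}, so $m$ may be enormous.

\paragraph{Batch decision calibration.}
The constant predictor $\E[Y]$ is decision calibrated, so a learning problem arises only when something more is required. In \emph{recalibration} \cite{ZKSME,TWWZ}, the learner receives a base predictor and may not increase its squared loss. In the \emph{multi-group} problem (cf.\ \cite{NRRX}), the learner receives a family $G$ of groups and must be decision calibrated on each one. In both problems it sees $n$ i.i.d.\ samples and is evaluated on the population.

\paragraph{Prior work on sample complexity.}
Zhao et al.~\cite{ZKSME} recalibrate from a number of samples polynomial in the dimension. Tang et al.~\cite{TWWZ} asked whether the dimension can be removed. They removed it for agents with a smoothed (quantal) response. For exact best responses they showed that \emph{auditing} a given predictor takes $\Omega(\sqrt m)$ samples. That does not decide the learning question, because a learner chooses its own predictions and can avoid those that are hard to audit. For learning under exact best responses, we know of no previous dimension-free algorithm, and of no lower bound that grows with the dimension.

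\paragraph{Our contributions.}
We answer the following question.
\begin{center}
\emph{How many samples does decision calibration need when agents best respond exactly?}
\end{center}
Table~\ref{tab} summarizes the answer. A lower bound has to stop the learner from coarsening its predictions until the tests lose their power. Collina, Lu, Noarov and Roth~\cite{CLNR} overcame this obstacle for scalar multicalibration. Their idea is that a few groups, combined with tests that read the learner's own prediction, imitate a much larger family of groups. We show that this still works when a test sees the prediction only through an agent's action, even a binary one.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Paper & Task & Samples\\ \hline
\cite{ZKSME} & Recalibration & $\mathrm{poly}(m,A,1/\eps)$\\
\cite{TWWZ} & Recalibration, smoothed responses & independent of $m$\\
\cite{TWWZ} & Auditing & $\Omega(\sqrt m)$\\ \hline
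\textbf{This paper} & Recalibration & $\widetilde\Theta(Am/\eps^2)$\\
\textbf{This paper} & Multi-group & $\widetilde\Theta(\min\{Am/\eps^2,\,A^2/\eps^4\})$\\
\textbf{This paper} & Proper multi-group, $A=2$, unbounded $m$ & $\exp(\widetilde\Theta(\eps^{-2}))$\\ \hline
\end{tabular}
\caption{Responses are exact except in the second row. Group families have size at most $\mathrm{poly}(A/\eps)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the parameter ranges.}
\label{tab}
\end{table}

\subsection{Our Results}

Each item combines the corresponding parts of Theorems~\ref{thm:lower} and~\ref{thm:upper}. Predictors may be randomized throughout.

\begin{enumerate}
\item \textbf{Multi-group decision calibration is dimension-free.}
Its sample complexity is $\widetilde\Theta(\min\{Am,A^2/\eps^2\}/\eps^2)$ whenever $A^{1/m}\le 1/(\eps\,\mathrm{polylog}(A/\eps))$. This condition says that there is room for $A$ well-separated predictions. For $m\ge4\log_2(A/\eps)$ we also determine the dependence on the number of groups: for $|G|\le\mathrm{poly}(A/\eps)$ the rate is
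\[
\widetilde\Theta\bigl(\min\{2^{|G|},\,Am,\,A^2/\eps^2\}/\eps^2\bigr).
\]
With two actions, it climbs from $\eps^{-2}$ to $\eps^{-4}$ as $|G|$ goes from a constant to $2\log_2(1/\eps)$.

\item \textbf{Recalibration is not dimension-free.}
It takes $\widetilde\Theta(Am/\eps^2)$ samples. For two actions, the lower bound holds even if the squared loss may grow by a small absolute constant. This answers the question of \cite{TWWZ} in their post-processing formulation.

\item \textbf{Proper predictions cost exponentially more.}
Suppose the predictions must lie in the convex hull of the possible outcomes. A dimension-free multi-group learner still exists. For two actions, its optimal sample size lies between $\exp(\Omega(\eps^{-2}))$ and $\exp(O(\eps^{-2}\log(1/\eps)))$.
\end{enumerate}

\subsection{Lower Bound Proof Overview}

\paragraph{The hard instance.}
There are $N$ contexts. The outcome has an \emph{address} block, which records the digits of the context as one staircase per coordinate. It also has a \emph{tag} block, which is a scaled standard basis vector. The learner knows both. The only unknown is one bit per context, which shifts the mean of the first coordinate by $\Theta(\eps)$.

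\paragraph{Step 1: A few groups force accurate addresses.}
Along a staircase, the sign of the prediction error is a threshold function of the digit. Following \cite{CLNR}, we approximate all thresholds by a few probes and absorb the approximation error.

\paragraph{Step 2: Accurate addresses force accurate tags.}
Once the address is predicted well, an agent can read the digits from the prediction. Short combinations of such agents compute every parity of the digits. Logarithmically many groups thus imitate a full Walsh basis, and Fourier inversion shows that the tag is predicted well too.

\paragraph{Step 3: Accurate tags expose the hidden bits.}
Tags are linearly independent, so an agent can split the predictions according to the hidden bits. A learner that does not know most of those bits is biased on both sides of the split. Learning them takes $\Omega(N/\eps^2)$ samples.

\subsection{Upper Bound Proof Overview}

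No bounded test can detect much bias in a direction along which $Y$ has small second moment. The learner can therefore predict inside a principal subspace of dimension $O(A/\eps^2)$. A small random perturbation lets us cover the agents on that subspace by a finite set, and we then apply an online-to-batch reduction.

\subsection{Additional Related Work}

The threshold probes of \cite{CLNR} draw on Gopalan et al.~\cite{GORSS}. Walsh functions appear in the online lower bound of \cite{CLNRonline}, and in \cite{LBPK}, which extends \cite{CLNR} to multilevel properties. Those lower bounds use tests that condition on the entire prediction. Our case $m=1$, $A\approx1/\eps$ corresponds to the $\eps^{-3}$ rate of \cite{CLNR}. Gopalan, Hu and Rothblum~\cite{GHR} prove computational hardness of auditing decision calibration. The combination of exponential weights and the minimax theorem in our upper bound is standard \cite{GJNPR,NRRX}.

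\section{Preliminaries}

Let $B$ be the Euclidean unit ball of $\R^m$, and let $P$ be a distribution of $(X,Y)\in\mathcal X\times B$. We take $\mathcal X$ countable to avoid measurability issues. A \emph{predictor} $Q$ assigns to each $x$ a distribution $Q_x$ on $B$. Its prediction $V\sim Q_X$ is independent of $Y$ given $X$. A \emph{group} is a map $g:\mathcal X\to\{0,1\}$.

Throughout, $A\ge2$, $\eps\le1/2$ and $L:=\log_2(A/\eps)$. All constants hidden by $O$ and $\Omega$ are universal.

\begin{definition}[Decision calibration error]
A \emph{rule} is a map $\delta(v)=\arg\min_a\ell_a(v)$, where the $\ell_a$ are at most $A$ affine functions and ties are broken by a fixed priority order. Define
\[
\DC_P(Q;G):=\max_{g\in G}\ \sup_{\delta}\ \sum_a\bigl\|\E[g(X)\ind{\delta(V)=a}(V-Y)]\bigr\|.
\]
\end{definition}

\begin{definition}[Learning problems]
A possibly randomized learner receives $n$ i.i.d.\ samples from $P$. For every $P$, it must meet its goal with probability at least $2/3$.
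\begin{enumerate}
\item \emph{Multi-group.} Given a finite $G$, output $Q$ with $\DC_P(Q;G)\le\eps$.
\item \emph{Recalibration with slack $\beta$.} Given $p_0:\mathcal X\to B$, output $Q$ with $\DC_P(Q;\{1\})\le\eps$ and $\E\|V-Y\|^2\le\E\|p_0(X)-Y\|^2+\beta$.
\item \emph{Proper multi-group.} Given also a set $\mathcal Y\subseteq B$ that contains all outcomes, solve the first problem with $V\in\mathrm{conv}(\mathcal Y)$.
\end{enumerate}
\end{definition}

We build rules in two ways. First, for $z_1<\dots<z_j$ with $j<A$, the map $v\mapsto\#\{l:z_l\le\ip wv\}$ is a rule. To see this, take $\ell_a(v)=\sum_{l\le a}(z_l-\ip wv)$ for $0\le a\le j$, and give priority to larger $a$. Second, a pair of rules with $A_1$ and $A_2$ actions forms a rule with $A_1A_2$ actions, by adding losses and ordering lexicographically.

\begin{lemma}[Available tests]\label{lem:tests}
Let $\DC_P(Q;G)\le\eps$ and $g\in G$.
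\begin{enumerate}
\item[(a)] For every rule $\delta$ and all $u_a\in B$, we have $|\E[g(X)\ip{u_{\delta(V)}}{V-Y}]|\le\eps$.
\item[(b)] For every coordinate $s$ and every right-continuous step function $F:\R\to[-1,1]$ with at most $2A$ jumps, we have $|\E[g(X)F(V_s)(V_s-Y_s)]|\le9\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Cauchy--Schwarz. For (b), split the jumps into four consecutive runs of at most $A-1$ each, which is possible as $2A\le4(A-1)$. Then $F$ is a constant in $[-1,1]$ plus four step functions, each bounded by $2$ and each a function of a rule. Apply (a) to the five terms.
\end{proof}

\section{Lower Bounds}

\begin{theorem}[Decision Calibration Lower Bounds]\label{thm:lower}
There is a universal $c_0>0$ such that the following hold.
\begin{enumerate}
\item Suppose $\eps A^{1/m}L^{3/2}\le c_0$. For some family of $O(L^4)$ groups, the multi-group problem requires
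\[
n=\Omega\!\left(\frac{\min\{Am,\,A^2/\eps^2\}}{\eps^2L^3}\right).
\]
If also $m\ge4L$, then for every integer $M\ge1$, some family of at most $M$ groups requires $n=\Omega\bigl(\min\{2^M,\,Am,\,A^2/(\eps^2L^3)\}/\eps^2\bigr)$.
\item Suppose $m\ge2\log_2A$ and $\eps,\beta\le c_0/\log_2A$. Recalibration with slack $\beta$ requires $n=\Omega(Am/\eps^2)$.
\item Suppose $\eps\le c_0$. For some $m$ and some family of $O(\eps^{-2})$ groups, the proper multi-group problem requires $n=\exp(\Omega(\eps^{-2}))$.
\end{enumerate}
\end{theorem}

\subsection{Coding theory primitives}

For $0\le r\le q$, define $\tau_r$ on $\{0,\dots,q-1\}$ by $\tau_r(u)=1$ if $u<r$, and $\tau_r(u)=-1$ otherwise.

\begin{lemma}[Threshold probes \cite{CLNR}]\label{lem:probes}
For every power of two $q\ge2$, there are $O(\log_2^4q)$ functions $\sigma_j:\{0,\dots,q-1\}\to\{\pm1\}$ and coefficients $b_j(r)$ such that $\widehat\tau_r:=b_0(r)+\sum_{j\ge1}b_j(r)\sigma_j$ satisfies, for all $r$,
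\[
\|\tau_r-\widehat\tau_r\|_\infty\le\tfrac14,\qquad |b_0(r)|\le1,\qquad \sum_{j\ge1}\max_{r'}|b_j(r')|\le8\log_2q.
\]
For $q=2$, one probe suffices.
\end{lemma}

For $q\ge16$ this is the threshold approximation lemma of \cite[Section~3.2.1]{CLNR}, which has $2\log_2q$ in the last bound. It is proved there by assigning low-correlation codewords to dyadic intervals. For $q\in\{4,8\}$, restrict the construction for $16$. For $q=2$, take $\sigma_1=\tau_1$.

\begin{lemma}[Gilbert--Varshamov]\label{lem:gv}
There are at least $e^{k/8}$ strings in $\{0,1\}^k$ with pairwise Hamming distance at least $k/4$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube. Choose the strings greedily.
\end{proof}

\subsection{The hard instance: staircase addresses and orthogonal tags}

Fix a power of two $q\in[2,2A]$, and integers $k\ge1$ and $k_1\in\{0,\dots,k\}$. Put
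\[
\rho:=10^{-3},\qquad h:=\frac{\rho}{q\sqrt k},\qquad \alpha:=\sqrt{1-4\rho^2},\qquad \gamma:=9\eps.
\]
We take $c_0$ small enough that $\gamma\le\rho$.

\begin{definition}[Layout]
A \emph{layout} is a set $\mathcal X$ of $N$ contexts, each with digits $x_1,\dots,x_k\in\{0,\dots,q-1\}$. The \emph{row} of $x$ is $i(x):=(x_1,\dots,x_{k_1})$, and $I$ is the set of rows that occur. There are two kinds of layout.
\begin{itemize}
\item In a \emph{tagged} layout, each context also has a tag $\iota(x)\in[D]$. The map $x\mapsto(i(x),\iota(x))$ is a bijection onto $I\times[D]$, and $2|I|\le A$. We set $c(x):=(hx_1,\dots,hx_k,\ \alpha e_{\iota(x)})\in\R^{k+D}$.
\item In an \emph{untagged} layout, $x\mapsto i(x)$ is injective and $|I|\le A$. We set $c(x):=(hx_1,\dots,hx_k)$.
\end{itemize}
We pad $c(x)$ with zeros to dimension $m$, and write $v^\tg\in\R^D$ for the tag block of a vector $v$.
\end{definition}

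\begin{definition}[Hard distributions and groups]
For $\theta\in\{\pm1\}^{\mathcal X}$, the distribution $P_\theta$ has $X$ uniform and
\[
Y=c(X)+\rho\,\xi\,e_1,\qquad \xi\in\{\pm1\},\qquad \E[\xi\mid X]=\gamma\theta_X/\rho .
\]
Here $e_1$ is the first address coordinate. The family $G_{q,k}$ consists of the constant group $1$ and the groups $\ind{\sigma_j(x_s)=1}$, for all probes $\sigma_j$ and all $s\in[k]$.
\end{definition}

The address block of $Y$ has norm at most $2\rho$, so $Y\in B$. Also $|G_{q,k}|=O(k\log_2^4q)$ and $|G_{2,k}|\le k+1$.

\begin{definition}[Faithful predictor]
A predictor is \emph{faithful} to a layout if
\[
\Pbb\bigl(\exists s\le k_1:\ |V_s-hX_s|>h/4\bigr)+\frac1\alpha\,\E\bigl\|V^\tg-\alpha e_{\iota(X)}\bigr\|\le\frac1{100}.
\]
The second term is omitted for untagged layouts. Faithfulness does not depend on $\theta$.
\end{definition}

\subsection{Decision calibration implies faithfulness}

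The first proposition is the argument of \cite{CLNR}, carried out with the tests of Lemma~\ref{lem:tests}.

\begin{proposition}[Addresses are accurate]\label{prop:address}
If $\DC_{P_\theta}(Q;G_{q,k})\le\eps$, then $\E|V_s-hX_s|\le432\,\eps\log_2q$ for every $s\in[k]$.
\end{proposition}

\begin{proof}
Let $r(z):=\#\{u\in\{0,\dots,q-1\}:hu\le z\}$. Then $\tau_{r(z)}(u)$ is the sign of $z-hu$ whenever the latter is nonzero. Lemma~\ref{lem:probes} therefore gives
\begin{equation}\label{eq:absorb}
|V_s-hX_s|\le\tfrac43\,\widehat\tau_{r(V_s)}(X_s)\,(V_s-hX_s).
\end{equation}
Let $F$ be as in Lemma~\ref{lem:tests}(b), and let $\sigma$ be a probe or the constant $1$. We have $\sigma(X_s)=2g(X)-1$ for some $g\in G_{q,k}$, and $|\E[Y_s\mid X]-hX_s|\le\gamma$. Hence
\[
\bigl|\E[F(V_s)\sigma(X_s)(V_s-hX_s)]\bigr|\le27\eps+\gamma=36\eps .
\]
Each map $z\mapsto b_j(r(z))$ is a right-continuous step function with at most $q\le2A$ jumps. Expanding $\widehat\tau$ in \eqref{eq:absorb} bounds the expectation by $\frac43(1+8\log_2q)\cdot36\eps\le432\,\eps\log_2q$.
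\end{proof}

We next use the predicted addresses to build further tests. The \emph{product layout} $(k_1,k_2,k_3)$ has $q=2$ and $k=k_1+k_2+k_3$. Its contexts are all digit strings
\[
x=(i,j,w)\in\{0,1\}^{k_1}\times\{0,1\}^{k_2}\times\{0,1\}^{k_3},
\]
and its tags are $\iota(x)=(j,w)$.

\begin{proposition}[Tags are accurate]\label{prop:tag}
There is a universal $c_1\in(0,1)$ with the following property. Consider a product layout with $2^{k_1},2^{k_2}\le A/2$ and $2^{k_3}\le c_1/(\eps^2k^3)$. Then every $Q$ with $\DC_{P_\theta}(Q;G_{2,k})\le\eps$ is faithful.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the event $\sum_{s\le k}|V_s/h-X_s|\le1/4$. By Proposition~\ref{prop:address} and Markov's inequality, $\Pbb(\mathcal E^c)=O(k^{3/2}\eps)$.

For $z\in\{0,1\}^{k_3}$ let $\chi_z(w):=(-1)^{\ip zw}$. Define unit vectors in the tag block by
\[
u_{j,z}:=2^{-k_3/2}\sum_{w'}\chi_z(w')\,e_{(j,w')}.
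\]
Let $\widehat\jmath(v)\in\{0,1\}^{k_2}$ record which of the coordinates $k_1+1,\dots,k_1+k_2$ of $v$ are at least $h/2$. Let $\widehat w(v)$ consist of the last $k_3$ address coordinates of $v/h$. Set
\[
\widehat\chi_z(v):=1+2\sum_{l=1}^{k_3}(-1)^l\,\ind{\ip z{\widehat w(v)}\ge l-\tfrac12}\in\{\pm1\}.
\]
The map $\widehat\jmath$, paired with any one indicator in this sum, is a rule with at most $2^{k_2+1}\le A$ actions. Lemma~\ref{lem:tests}(a) thus gives
\[
\bigl|\E\ip{\widehat\chi_z(V)\,u_{\widehat\jmath(V),z}}{V-Y}\bigr|\le(1+2k_3)\eps .
\]
Write $X=(i,j,w)$. On $\mathcal E$ we have $\widehat\jmath(V)=j$ and $\widehat\chi_z(V)=\chi_z(w)$. Since $\|V-Y\|\le2$, it follows that
\[
\bigl|\E\ip{\chi_z(w)u_{j,z}}{V-Y}\bigr|\le(1+2k_3)\eps+4\Pbb(\mathcal E^c)=O(k^{3/2}\eps).
\]

The average of $\chi_z(w)u_{j,z}$ over $z$ is $2^{-k_3/2}e_{(j,w)}$, and $Y^\tg=\alpha e_{(j,w)}$. Therefore
\[
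\zeta:=\bigl|\alpha-\E V^\tg_{\iota(X)}\bigr|=O(2^{k_3/2}k^{3/2}\eps)=O(\sqrt{c_1}).
\]
As $\|V^\tg\|\le1$, we obtain
\[
\E\|V^\tg-\alpha e_{\iota(X)}\|^2\le1-\alpha^2+2\zeta=4\rho^2+2\zeta .
\]
Choose $c_1$ so that $\zeta\le10^{-6}$ and $\Pbb(\mathcal E^c)\le1/200$. Each term in the definition of faithfulness is then at most $1/200$.
\end{proof}

\subsection{Faithful decision calibration has high sample complexity}

\begin{proposition}\label{prop:decode}
Fix a layout with $N\ge32$. Suppose that for every $\theta$, with probability at least $2/3$, a learner with $n$ samples from $P_\theta$ outputs a faithful $Q$ satisfying $\DC_{P_\theta}(Q;\{1\})\le\eps$. Then $n>N\rho^2/(200\gamma^2)=\Omega(N/\eps^2)$.
\end{proposition}

\begin{proof}
Suppose $n\le N\rho^2/(200\gamma^2)$. Draw $\theta$ uniformly, and let $S$ consist of the sample and the learner's seed, so that $S$ determines $Q$. Draw $\theta'$ from the posterior of $\theta$ given $S$, conditionally independently of $\theta$. By Jensen's inequality,
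\begin{equation}\label{eq:both}
\Pbb\bigl(Q\text{ is faithful and has error at most $\eps$ under both }P_\theta\text{ and }P_{\theta'}\bigr)\ge4/9 .
\end{equation}
We will construct a rule that contradicts this.

\emph{The two parameters differ often.}
Let $J:=\{x:\theta_x\ne\theta'_x\}$ and $\bar\theta_x:=\E[\theta_x\mid S]$. The posterior is a product distribution. The KL divergence of the law of $\xi$ given $X=x$ from a fair sign is at most $(\gamma/\rho)^2$. The context $x$ appears $n/N$ times in expectation, so the mutual information between $\theta_x$ and $S$ is at most $n\gamma^2/(N\rho^2)\le1/200$. Pinsker's inequality gives $\E\bar\theta_x^2\le1/100$.

Given $S$, the products $\theta_x\theta'_x$ are independent with means $\bar\theta_x^2$. Hence
\[
\E\bigl(\ip\theta{\theta'}/N\bigr)^2\le\frac1N+\E\Bigl(\frac1N\sum_x\bar\theta_x^2\Bigr)^2\le\frac1{32}+\frac1{100}.
\]
Since $\ip\theta{\theta'}=N-2|J|$, Markov's inequality gives $\Pbb(|J|<N/4)<0.17$.

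\emph{A rule that follows their difference.}
Let $(g_x)$ be fresh independent standard Gaussians. Put $\omega_x:=\theta_x|g_x|$ for $x\in J$, and $\omega_x:=g_x$ otherwise. Given $(S,J)$, the signs $(\theta_x)_{x\in J}$ are independent and uniform, because $\theta_x$ and $\theta'_x$ have the same conditional law. So $\omega$ is a standard Gaussian vector independent of $Q$.

In a tagged layout, arrange $\omega$ into vectors $\omega_i\in\R^D$, one for each row. Consider the rule with actions $(i,\sigma)\in I\times\{\pm1\}$ and losses
\[
\ell_{i,\sigma}(v):=\Lambda\sum_{s\le k_1}\bigl((hi_s)^2-2hi_sv_s\bigr)-\sigma\ip{\omega_i}{v^\tg},
\qquad \Lambda>\frac{4\max_i\|\omega_i\|}{h^2}.
\]
Let $H(v)$ be the sign $\sigma$ that it selects. If $|v_s-hx_s|\le h/4$ for all $s\le k_1$, then the sum over $s$ is smaller at $i(x)$ than at any other row by at least $h^2/2$. The rule then selects row $i(x)$, and $H(v)$ is the sign of $\ip{\omega_{i(x)}}{v^\tg}$ whenever this is nonzero.

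For fixed $(x,v)$ with $v^\tg\ne0$, that sign differs from $\sgn\omega_x$ with probability $\phi/\pi$, where $\phi$ is the angle between $v^\tg$ and $e_{\iota(x)}$. This probability is at most $t:=\|v^\tg-\alpha e_{\iota(x)}\|/\alpha$. Indeed, if $t<1$ then $\phi<\pi/2$ and $\sin\phi\le t$. If $t\ge1$, which includes $v^\tg=0$, the bound is trivial.

In an untagged layout, use one action per row, keep only the sum over $s$ in the loss, and let $H(v)$ be the sign of $\omega$ at the selected row.

In both cases define $b:=\Pbb_{X,V}(H(V)\ne\sgn\omega_X)$. We have shown that $\E[b\mid Q]\le1/100$ whenever $Q$ is faithful. Thus $\Pbb(Q\text{ is faithful and }b>1/16)\le0.16$.

\emph{The contradiction.}
Since $0.17+0.16<4/9$, there is an outcome in the event of \eqref{eq:both} with $|J|\ge N/4$ and $b\le1/16$. Fix it. Apply Lemma~\ref{lem:tests}(a), with test vector $H(V)e_1$, under both $P_\theta$ and $P_{\theta'}$. The law of $(X,V)$ is the same under the two, so subtracting gives
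\[
\gamma\,\bigl|\E[H(V)(\theta_X-\theta'_X)]\bigr|\le2\eps .
\]
However, $\theta_x-\theta'_x=2\sgn(\omega_x)\ind{x\in J}$. The left side is therefore at least $2\gamma(|J|/N-2b)\ge\gamma/4>2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Each problem requires $\Omega(\eps^{-2})$ samples. To see this, take one context, the constant group, and $Y=\pm e_1$ with mean $\pm2\eps e_1$. A successful predictor reveals the sign of the mean. This covers every layout below with $N<32$. By Proposition~\ref{prop:decode}, it remains to give large layouts on which success implies faithfulness.

\paragraph{Part 1, when $m\ge4L$.}
Choose nonnegative integers $k_1,k_2,k_3$ with the largest sum $k$ subject to
\[
2^{k_1},2^{k_2}\le\frac A2,\qquad 2^{k_3}\le\frac{c_1}{8\eps^2L^3},\qquad 2^{k_2+k_3}\le\frac m2,\qquad k\le M-1 .
\]
These constraints are feasible for small $c_0$, and
\[
N=2^k=\Omega\bigl(\min\{2^M,\,Am,\,A^2/(\eps^2L^3)\}\bigr).
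\]
Since $2^k\le A^2/\eps^2$, we have $k\le2L\le m/2$. The product layout therefore fits in $\R^m$ and satisfies the hypotheses of Proposition~\ref{prop:tag}. It uses at most $k+1\le M$ groups. This proves the second claim. Taking $M=\lceil2L\rceil+1$ proves the first.

\paragraph{Part 1, when $m<4L$.}
Let $q$ be the least power of two with $q^m\ge A$, so that $q\le2A^{1/m}$. Let $k=k_1=\lceil\log_qA\rceil\le m$, and take the untagged layout on any $A$ distinct digit strings. Since $k\log_2q\le3L$, we have $|G_{q,k}|=O(L^4)$. By Proposition~\ref{prop:address} and Markov's inequality, a successful predictor satisfies
\[
\Pbb\bigl(\exists s:|V_s-hX_s|>h/4\bigr)=O(k^{3/2}q\,\eps\log_2q)=O(\eps A^{1/m}L^{3/2}).
\]
It is thus faithful for small $c_0$. Finally, $N=A\ge Am/(4L)$.

\paragraph{Part 2.}
Take $q=2$, $k_1=\lfloor\log_2A\rfloor-1$, $k=\max\{k_1,1\}$ and $D=m-k\ge m/2$. Use the tagged layout $\{0,1\}^{k_1}\times[D]$, with $x_1=0$ if $k_1=0$. Then $N\ge Am/8$. Give the learner $p_0=c$. Under $P_\theta$,
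\[
\E\|V-Y\|^2-\E\|c(X)-Y\|^2=\E\|V-c(X)\|^2-2\gamma\,\E[\theta_X(V_1-hX_1)].
\]
Success therefore implies $\E\|V-c(X)\|^2\le\beta+4\gamma$. The two terms in the definition of faithfulness are at most $16(\beta+4\gamma)/h^2$ and $\sqrt{\beta+4\gamma}/\alpha$. Since $h^2=\rho^2/(4k)$ and $k\le\log_2A$, their sum is below $1/100$ for small $c_0$.

When $A=2$, the rule in Proposition~\ref{prop:decode} has no constant term. So in that case the bound holds even against agents with linear losses only.

\paragraph{Part 3.}
Take $q=2$, $k_1=0$ and $k=\lfloor c_2/\eps^2\rfloor$ for a small constant $c_2$. Choose $c_0$ so that $k\ge32$. The contexts are the strings of Lemma~\ref{lem:gv}, each with its own tag, and $m=k+N$. Let $G=G_{2,k}$ and $\mathcal Y=\{c(x)\pm\rho e_1:x\in\mathcal X\}$.

Outside its first coordinate, every $v\in\mathrm{conv}(\mathcal Y)$ equals $\sum_{x'}\pi_{x'}c(x')$, where $\pi=v^\tg/\alpha$ is a probability vector. Hence
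\[
\sum_{s=2}^k|v_s-hx_s|=h\sum_{x'}\pi_{x'}\,\#\{s\ge2:x'_s\ne x_s\}\ge\frac{hk}8(1-\pi_x).
\]
Proposition~\ref{prop:address} now gives $\E[1-\pi_X]=O(\eps/h)=O(\sqrt{c_2})$. Since $\|\pi-e_x\|\le2(1-\pi_x)$, every successful predictor is faithful for small $c_2$. As $N\ge e^{k/8}$, the proof is complete. \qed

\section{Upper Bounds}

\begin{theorem}[Decision Calibration Upper Bounds]\label{thm:upper}
The following sample sizes suffice.
\begin{enumerate}
\item For the multi-group problem, the smaller of
\[
O\!\left(\frac{L\min\{Am,\,A^2/\eps^2\}+\log|G|}{\eps^2}\right)\qquad\text{and}\qquad O\!\left(\frac{2^{|G|}}{\eps^2}\right).
\]
\item For recalibration with slack $\eps$, $O\bigl(Am\log(Am/\eps)/\eps^2\bigr)$.
\item For the proper multi-group problem, $\exp\bigl(O(A\eps^{-2}\log(1/\eps))\bigr)+O(\eps^{-2}\log|G|)$.
\end{enumerate}
\end{theorem}

Set $\eta:=\eps/20$. For a subspace $W$, let $\Pi$ be the orthogonal projection onto $W$, let $\Pi^\perp$ be the complementary projection, and let $B_W:=B\cap W$.

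\subsection{Reducing the dimension}

\begin{lemma}[Principal subspace]\label{lem:pca}
From $O(A^2/\eta^4)$ samples one can compute a nonzero subspace $W$ of dimension at most $2A/\eta^2$ such that, with probability at least $0.9$, the following holds. Let $Z$ be $Y$ or any conditional expectation of $Y$. Then for all random variables $w_1,\dots,w_A\ge0$ with $\sum_aw_a\le1$,
\[
\sum_a\|\E[w_a\Pi^\perp Z]\|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\lambda:=\eta^2/A$. Let $\Sigma:=\E[YY^\top]$, and let $\widehat\Sigma$ be its empirical version. Since $\E\|\widehat\Sigma-\Sigma\|_F^2\le1/n$, taking $n\ge40/\lambda^2$ gives $\|\widehat\Sigma-\Sigma\|_F\le\lambda/2$ with probability at least $0.9$.

Let $W$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalue above $\lambda/2$, or be any line if there are none. As $\operatorname{tr}\widehat\Sigma\le1$, its dimension is at most $2/\lambda$. Every unit vector $u\perp W$ satisfies $\E\ip uZ^2\le\E\ip uY^2\le\lambda$. Two applications of Cauchy--Schwarz bound the sum by $\sum_a\sqrt{\lambda\E w_a}\le\sqrt{A\lambda}=\eta$.
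\end{proof}

\begin{lemma}[Cell means]\label{lem:cells}
Let $Z$ take at most $K$ values, and let $\mu_z:=\E[Y\mid Z=z]$. From $O(K/\eta^2)$ samples of $(Z,Y)$ one can compute averages $\widehat\mu_z$ of observed outcomes such that $\E_Z\|\widehat\mu_Z-\mu_Z\|\le\eta$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Average the $n_z$ outcomes observed with $Z=z$, and use any observed outcome if $n_z=0$. Given $n_z$, the expected squared error is at most $4/(1+n_z)$. Also $\E[1/(1+n_z)]\le1/(n\Pbb(Z=z))$. Summing over $z$ bounds the overall expected squared error by $4K/n$. Apply Markov's inequality.
\end{proof}

\subsection{The online-to-batch reduction}

\begin{lemma}[Finitely many tests]\label{lem:otb}
Let $\mathcal T$ be a finite set of measurable maps $f:\mathcal X\times B_W\to B_W$. Let $\mathcal N$ be a finite set of distributions on $B_W$ such that, for every $y\in B_W$, some member is supported within distance $r$ of $y$. From $O(\log(2|\mathcal T|)/\eta^2)$ samples one can compute a predictor, with each $Q_x$ a mixture of members of $\mathcal N$, such that with probability at least $0.9$,
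\[
\max_{f\in\mathcal T}\E\ip{f(X,V)}{V-Y}\le r+\eta .
\]
\end{lemma}

\begin{proof}
Run exponential weights over $\mathcal T$. At round $t$, let $\bar f_t$ be the current weighted average of the tests. For each $x$, choose a mixture $Q_{t,x}$ of members of $\mathcal N$ such that
\[
\max_{y\in B_W}\E_{V\sim Q_{t,x}}\ip{\bar f_t(x,V)}{V-y}\le r .
\]
Such a mixture exists by the minimax theorem: the payoff is affine in each argument, and each fixed $y$ has a reply of value at most $r$.

Give the test $f$ the reward $\E_{V\sim Q_{t,X_t}}\ip{f(X_t,V)}{V-Y_t}\in[-2,2]$. Replacing $Y_t$ by $\Pi Y_t$ does not change this reward, so the weighted average reward is at most $r$. The regret bound for exponential weights then shows that every $f$ has time-averaged reward at most $r+O(\sqrt{\log(2|\mathcal T|)/n})$.

Output $Q:=\frac1n\sum_tQ_t$. The quantity to be bounded is the time average of the conditional expectations of the rewards of $f$, given the past. Azuma's inequality and a union bound over $\mathcal T$ finish the proof.
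\end{proof}

\subsection{Covering the rules}

Identify $W$ with $\R^d$. For $u\in(1-\eta)B_W$, let $\nu_u$ be uniform on $u+[-\eta/\sqrt d,\eta/\sqrt d]^d\subseteq B_W$.

We use Warren's bound in the following form \cite{GJ}. If $p\ge\ell$, then $p$ polynomials of degree at most $2$ in $\ell$ variables realize at most $(16ep/\ell)^\ell$ sign patterns in $\{-,0,+\}^p$.

\begin{lemma}[A finite cover]\label{lem:cover}
There is a set $\mathcal C$ of rules with $\log|\mathcal C|=O(Ad\log(Ad/\eta))$ such that every rule $\delta$ has some $\delta'\in\mathcal C$ with $\nu_u(\delta\ne\delta')\le\eta$ for all $u$.
\end{lemma}

\begin{proof}
By duplicating and relabeling actions, assume that there are exactly $A$ and that ties go to the smallest index. Restricted to $W$, each $\ell_a$ is a vector in $\R^{d+1}$. Let $\Delta_{ab}:=\ell_a-\ell_b$ and $K:=\lceil8A^2d^{3/2}/\eta^2\rceil$. Consider the polynomials
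\[
\Delta_{ab,i}\quad\text{and}\quad\Delta_{ab,i}^2-(l/K)^2\|\Delta_{ab}\|^2\qquad(a,b\in[A],\ i\in[d+1],\ l\in[K])
\]
in $A(d+1)$ variables. Put one rule in $\mathcal C$ for each realized sign pattern. Warren's bound gives the stated size.

Two rules with the same pattern have the same zero differences $\Delta_{ab}$. Their other differences, scaled to unit norm, agree within $1/K$ in each coordinate. As functions on $B_W$, these agree within $t:=2\sqrt d/K\le1/2$. So the rules agree at $v$ unless one of the scaled differences $\ip wv+b$ of $\delta$ lies in $[-t,t]$.

If $\|w\|<1/4$, then $|b|>0.9$ and this is impossible. Otherwise some $|w_i|\ge1/(4\sqrt d)$. Conditioning on the other coordinates bounds the $\nu_u$-probability by $4td/\eta$. A union bound over pairs gives $4A^2td/\eta\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Each stage below uses fresh samples. There are at most three stages, so the total failure probability is below $1/3$. Let $\mathcal S$ be a $\frac12$-net of the unit sphere of $W$ with $|\mathcal S|\le5^d$. Then $\|z\|\le2\max_{u\in\mathcal S}\ip uz$ for every $z\in W$.

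\paragraph{Part 1.}
If $m\le A/\eps^2$, take $W=\R^m$. Otherwise obtain $W$ from Lemma~\ref{lem:pca}. In both cases $d=O(\min\{m,A/\eps^2\})$.

Apply Lemma~\ref{lem:otb} with $\mathcal N=\{\nu_u\}$, where $u$ ranges over an $\eta$-net of $(1-\eta)B_W$, so that $r=3\eta$. Use the tests
\[
f(x,v)=g(x)\,u_{\delta'(v)}\qquad(g\in G,\ \delta'\in\mathcal C,\ u_1,\dots,u_A\in\mathcal S).
\]
Here $\log|\mathcal T|=\log|G|+O(AdL)$. For all $g\in G$ and $\delta'\in\mathcal C$, we obtain
\[
\sum_a\bigl\|\E[g(X)\ind{\delta'(V)=a}(V-\Pi Y)]\bigr\|\le8\eta .
\]
Passing from $\delta'$ to an arbitrary rule adds at most $4\eta$, by Lemma~\ref{lem:cover}. Passing from $\Pi Y$ to $Y$ adds at most $\eta$, by Lemma~\ref{lem:pca}. Hence $\DC_P(Q;G)\le13\eta\le\eps$.

For the second bound, apply Lemma~\ref{lem:cells} to $Z=(g(X))_{g\in G}$ and predict $V=\widehat\mu_Z$. Both $g(X)$ and $\delta(V)$ are functions of $Z$, so the error is at most $\E\|\widehat\mu_Z-\mu_Z\|\le\eta$.

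\paragraph{Part 2.}
Repeat the first construction with $W=\R^m$ and $G=\{1\}$, adding the test $f(x,v)=(v-p_0(x))/2$. Then
\[
\E\|V-Y\|^2-\E\|p_0(X)-Y\|^2\le2\,\E\ip{V-p_0(X)}{V-Y}\le16\eta\le\eps .
\]

\paragraph{Part 3.}
Add the constant group to $G$, and obtain $W$ from Lemma~\ref{lem:pca}. Let $\mathcal U$ be an $\eta$-net of $B_W$ of size at most $(3/\eta)^d$. Apply Lemma~\ref{lem:otb} to the point masses on $\mathcal U$, with tests $g(x)\varphi(v)$ for all $g\in G$ and all $\varphi:\mathcal U\to\mathcal S$, extended by zero. This gives a preliminary prediction $U\in\mathcal U$ with
\begin{equation}\label{eq:full}
\sum_{u\in\mathcal U}\bigl\|\E[g(X)\ind{U=u}(u-\Pi Y)]\bigr\|\le4\eta\qquad(g\in G).
\end{equation}
Apply Lemma~\ref{lem:cells} with $Z=U$, and output $V:=\widehat\mu_U\in\mathrm{conv}(\mathcal Y)$. Every action $\delta(V)$ is a function of $U$. Decompose
\[
V-Y=(\widehat\mu_U-\mu_U)+(\Pi\mu_U-U)+(U-\Pi Y)+\Pi^\perp\mu_U-\Pi^\perp Y .
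\]
The first term contributes at most $\eta$ to the error. The second contributes at most $\E\|\Pi\mu_U-U\|\le4\eta$, by \eqref{eq:full} with $g=1$. The third contributes at most $4\eta$, again by \eqref{eq:full}. The last two contribute at most $\eta$ each, by Lemma~\ref{lem:pca}. The total is $11\eta\le\eps$.

The sample size is $O\bigl(A^2/\eta^4+(d|\mathcal U|+\log|G|)/\eta^2\bigr)$ with $d=O(A/\eps^2)$, as claimed. \qed

\section{Discussion and Open Problems}

Whether decision calibration can avoid the dimension depends on what keeps the predictor informative. Squared loss forces it to retain arbitrarily many directions, and exact best responses can exploit all of them. Groups force it to retain only about $A/\eps^2$ directions. This is why learning can be dimension-free although auditing is not.

Our first two rates are tight up to polylogarithmic factors. For the proper problem with two actions, a factor $\log(1/\eps)$ remains in the exponent, and we have not determined how the exponent grows with $A$. Our learners are computationally inefficient and output randomized predictors. Randomization is unnecessary for optimal multicalibration \cite{NR}, and it is natural to ask whether the same holds here.

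\end{document}
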